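\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Distribution-free ordering of the largest claims from two heterogeneous portfolios: exact criteria, intractability and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two insurance portfolios whose claim sizes are independent exponentiated location-scale versions of one unknown baseline distribution. We ask when the largest claim of the first exceeds that of the second in the stop-loss order for every nonnegative baseline with finite mean. For independent claim occurrences, necessary and sufficient conditions of weighted majorization type are obtained when all claims are certain, and when suitably ordered portfolios differ only in their locations or only in their scales. Just outside these cases there is no efficient criterion. For rational parameters written in binary, the comparison is coNEXP-hard if similarly ordered portfolios differ only in their claim probabilities. It is also coNEXP-hard if only the locations differ and one adjacent pair of policies is out of order. If the occurrences may be dependent, the comparison is undecidable, even for a fixed number of policies with three-wise independent occurrences of probability $1/2$.
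\end{abstract}

\section{Introduction}

An insurer often knows how its policies compare with each other much better than it knows the law of a claim. The exponentiated location-scale (ELS) model separates these two kinds of knowledge. A claim size has distribution function $F^{\alpha}(\frac{x-\lambda}{\theta})$. The shape $\alpha>0$, the location $\lambda\ge0$ and the scale $\theta>0$ describe the policy, while the baseline $F$ is shared by all policies. A comparison of two portfolios which is valid for every $F$ is therefore of particular value.

For $i=1,\dots,n$, let $X_i\sim F^{\alpha_i}(\frac{x-\lambda_i}{\theta_i})$ and $Y_i\sim F^{\beta_i}(\frac{x-\mu_i}{\delta_i})$. Let $J_i$ and $J_i^*$ be Bernoulli variables with positive means $p_i$ and $q_i$, which record whether a claim occurs. The portfolios $\bm U$ and $\bm V$ consist of the risks $U_i=J_iX_i$ and $V_i=J_i^*Y_i$. Their largest claims are $U_{n:n}$ and $V_{n:n}$. We say that $\bm U$ \emph{dominates} $\bm V$ if
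\[
E(U_{n:n}-c)_+\ \ge\ E(V_{n:n}-c)_+
\]
for every retention $c\ge0$ and every nonnegative baseline with finite mean.

\citet{BPB} compared extreme claims in the scale model. \citet{BZZ} and \citet{ZCZ} obtained further orderings of the largest claims, and \citet{NTD} treated interdependent portfolios. \citet{DK} studied the ELS model under vector and matrix majorization, and \citet{Das} allowed a random number of claims. These works give sufficient conditions, usually for similarly ordered parameters and under restrictions on the claim distributions. Distribution-free inequalities for convex functions of exchangeable variables go back to \citet{MP}. It is natural to ask whether the many sufficient conditions can be completed to a criterion which is also necessary. For dominance, we obtain the following answers.
\begin{enumerate}
\item[(a)] For independent occurrences, there is a simple exact criterion when all claims are certain (Theorem \ref{t:certain}). There is another when suitably ordered portfolios differ only in locations or only in scales (Theorem \ref{t:weighted}).
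\item[(b)] For independent occurrences and rational parameters in binary, dominance is coNEXP-hard in two minimal extensions of the second case. In one, the claim probabilities differ (Theorem \ref{t:prob}). In the other, one pair of policies is out of order (Theorem \ref{t:inv}). Without any unproved hypothesis, it follows that no criterion which can be verified in polynomial time is both necessary and sufficient.
\item[(c)] If the occurrences may be dependent, no algorithm decides dominance (Theorem \ref{t:undec}). This is so even for arbitrarily small perturbations of one fixed independent portfolio.
\end{enumerate}
Parts (b) and (c) are the main results. We know of no earlier results of this kind for the ordering of claims or of order statistics.

The proofs borrow several ideas. Weighted majorization is classical \citep[Chapter 14]{MOA}. Part (b) uses the theorem of \citet{MS}. The use of extremal graph theory for distribution-free inequalities is due to Katona; see \citet{LM}. Cliques were encoded by sets of differences in \citet{CGV}. The simulation of machines by piecewise linear recurrences is in the spirit of \citet{SS}. The closest analogue of (c) known to us is the undecidability of inequalities between graph densities \citep{HN}, which is proved in a different way.

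Section 2 contains definitions and lemmas. The exact criteria are derived in Section 3, and the impossibility results in Section 4. Section 5 gives applications, and Section 6 concludes.

The words `increasing' and `decreasing' are meant in the weak sense, and $\bar F=1-F$. In algorithmic statements, all parameters are rational numbers written in binary.

\section{Preliminaries}

A \emph{baseline} is the distribution function of a nonnegative random variable with finite mean. Its quantile function is denoted by $z(u)$. Two assumptions are used.
\begin{itemize}
\item[$(A1)$] In each portfolio, the claim sizes are independent, follow the ELS model above, and are independent of the occurrence indicators.
\item[$(A2)$] In each portfolio, the occurrence indicators are independent.
\end{itemize}
Let $F_{n:n}$ and $G_{n:n}$ be the distribution functions of $U_{n:n}$ and $V_{n:n}$, and put
\[
\Delta_F(c)=E(U_{n:n}-c)_+-E(V_{n:n}-c)_+=\int_c^\infty\big(G_{n:n}(t)-F_{n:n}(t)\big)\,dt .
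\]

\begin{definition}
We write $U_{n:n}\ge_{icx}V_{n:n}$ if $\Delta_F(c)\ge0$ for all $c\ge0$. This is the increasing convex, or stop-loss, order \citep{ShSh}. We write $\bm U\succcurlyeq\bm V$ (dominance) if this holds for every baseline.
\end{definition}

Dominance is unchanged if only absolutely continuous baselines are admitted. Indeed, replacing $z(u)$ by $z(u)+\ep u$ makes $F$ Lipschitz and moves each claim by $O(\ep)$.

\begin{definition}
For vectors with increasing components, $\bm x\succeq_w\bm y$ means that $\sum_{i\ge j}(x_i-y_i)\ge0$ for all $j$.
\end{definition}

We often use Abel's inequality: if $0\le g_1\le\dots\le g_n$ and $\sum_{i\ge j}d_i\ge0$ for all $j$, then $\sum_i g_id_i\ge0$. The first two lemmas give a sufficient and a necessary condition for dominance. Let
\[
h_i(u)=\frac{d}{du}\log(1-p_i+p_iu^{\alpha_i}),\qquad h_i^*(u)=\frac{d}{du}\log(1-q_i+q_iu^{\beta_i}).
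\]

\begin{lemma}\label{l:log}
Let $(A1)$ and $(A2)$ hold, and let $F_{n:n}(c_0)G_{n:n}(c_0)>0$. Suppose that
\[
\Lambda(c)=\int_0^1\sum_{i=1}^n\Big[(\lambda_i+\theta_iz(u)-c)_+h_i(u)-(\mu_i+\delta_iz(u)-c)_+h_i^*(u)\Big]du\ \ge0
\]
for all $c\ge c_0$. Then $\Delta_F(c)\ge0$ for all $c\ge c_0$.
\end{lemma}

\begin{proof}
For $t\ge0$ we have $-\log P(U_i\le t)=\int_0^1\ind\{\lambda_i+\theta_iz(u)>t\}h_i(u)\,du$, and similarly for $V_i$. Hence $\Lambda(c)=\int_c^\infty\log(G_{n:n}/F_{n:n})\,dt$. The integral converges absolutely because the mean is finite. The inequality $y-x\ge x\log(y/x)$ and Fubini's theorem give
\[
\Delta_F(c)\ge\int_c^\infty F_{n:n}\log\frac{G_{n:n}}{F_{n:n}}\,dt=F_{n:n}(c)\Lambda(c)+\int_{(c,\infty)}\Lambda\,dF_{n:n}\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:rare}
Let $(A1)$ and $(A2)$ hold, and let $\bm U\succcurlyeq\bm V$. For all $z\ge0$ and $c\ge\max_i\max(\lambda_i,\mu_i)$,
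\begin{equation}\label{e:rare}
\sum_i p_i\alpha_i(\lambda_i+\theta_iz-c)_+\ \ge\ \sum_i q_i\beta_i(\mu_i+\delta_iz-c)_+ .
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ have mass $s$ at $z$ and mass $1-s$ at $0$. Then $F^\alpha$ has mass $\alpha s+O(s^2)$ at $z$. So $\Delta_F(c)/s$ tends to the difference of the two sides as $s\to0$.
\end{proof}

Next, suppose that all shapes and scales equal $1$, and that every location is $\ell-j$ for some $j\in\{0,\dots,\ell-1\}$, where $\ell$ is an integer. We call $j$ the \emph{depth} of the policy. Under $(A1)$, for $t\ge0$,
\begin{equation}\label{e:pgf}
F_{n:n}(t)=E\prod_{i}\big(1-J_i\bar F(t-\lambda_i)\big).
\end{equation}
So $G_{n:n}(t)-F_{n:n}(t)=\mathcal R(s_0,s_1,\dots)$, where $s_j=\bar F(t-\ell+j)$ and $\mathcal R$ is a polynomial without constant term.

A \emph{tail sequence} is a summable sequence $1\ge a_0\ge a_1\ge\dots\ge0$. Its \emph{masses} are $m_t=a_t-a_{t+1}$. We write
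\[
\mathcal R[a]=\sum_{t\ge0}\mathcal R(a_t,a_{t+1},\dots).
\]

\begin{lemma}\label{l:lattice}
In this setting, $\bm U\succcurlyeq\bm V$ if and only if $\mathcal R[a]\ge0$ for every tail sequence $a$.
\end{lemma}

\begin{proof}
We have $\Delta_F(c)=\int_0^1\mathcal R[a^y]\,dy$, where $a^y_t=\bar F(c+y+t-\ell)$ is a tail sequence. Conversely, $\mathcal R[a]=\Delta_F(\ell)$ for the integer-valued baseline with $\bar F(t)=a_t$, $t=0,1,\dots$.
\end{proof}

A \emph{difference set} is a finite nonempty set $D=-D$ of integers which contains neither $0$ nor $1$. A \emph{clique} is a set of integers whose nonzero differences all lie in $D$. The largest size of a clique is $\omega(D)$. Let $k$ be the function which equals $2-\ind_D$ on the integers and is linear between consecutive integers.

\begin{lemma}\label{l:ms}
If $Z,Z'$ are independent and identically distributed, then $Ek(Z-Z')\ge1+1/\omega(D)$. If $Z$ takes at most $M$ values, then $Ek(Z-Z')\ge1+1/M$, with equality when $Z$ is uniform on a clique of size $M$.
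\end{lemma}

\begin{proof}
Since $k(x-y)=\int_0^1k(\lfloor x+v\rfloor-\lfloor y+v\rfloor)\,dv$, we may assume that $Z$ is integer-valued. Then $Ek(Z-Z')=2-P(Z-Z'\in D)$. By \citet{MS}, two independent, identically distributed vertices of a graph with clique number $\omega$ are adjacent with probability at most $1-1/\omega$. This extends to countable graphs by truncation, and gives the first assertion. The second follows from $P(Z=Z')\ge1/M$.
\end{proof}

Recall that NEXP is the class of problems solvable in nondeterministic exponential time, and that coNEXP consists of their complements. The following tiling problem is NEXP-complete \citep[Chapter 20]{Pap}. The input is a finite set of tiles, lists of allowed horizontal and vertical pairs, a tile $t_0$, and an integer $N\ge3$ in binary. The question is whether the $N\times N$ square can be tiled with $t_0$ in its first cell.

\begin{lemma}\label{l:tile}
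Given a difference set $D$, presented as a list of intervals of integers, and an integer $M\ge2$, it is NEXP-hard to decide whether $\omega(D)\ge M$.
\end{lemma}

\begin{proof}
Take a tiling problem and put $M=N^2$. A \emph{type} consists of a tile, a flag (marked or unmarked) and a colour in $\{0,1,2,3\}$. Let $o$ be the unmarked type with tile $t_0$ and colour $0$. For types $\sigma,\tau$ and $1\le d<M$, call $(\sigma,\tau,d)$ \emph{allowed} if these rules hold.
\begin{itemize}
\item If $d\in\{1,N,M-1\}$, then $\sigma\ne\tau$.
\item If $d=1$ and $\sigma$ is unmarked, the two tiles form an allowed horizontal pair.
\item If $d=N$, the two tiles form an allowed vertical pair and the flags agree.
\item If $d=M-1$, then $\sigma=o$.
\item If $\sigma=o$ and $d\le N-2$, then $\tau$ is unmarked.
\end{itemize}
Note that $(\sigma,\sigma,d)$ is allowed exactly when $d\notin\{1,N,M-1\}$, whatever $\sigma$ is. Number the types $1,2,\dots$, put $B=3M$, and let $D$ consist of the numbers $\pm(B^\tau-B^\sigma+d)$ with $(\sigma,\tau,d)$ allowed. This is a difference set consisting of polynomially many intervals.

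Suppose that a tiling exists. Number the cells $0,\dots,M-1$ row by row and mark the last column. Give cell $0$ colour $0$. Give every other cell $i$ a nonzero colour different from those of cells $i-1$ and $i-N$. If $\tau(i)$ is the resulting type, then $\{B^{\tau(i)}+i\}$ is a clique of size $M$.

Conversely, take a clique of size $M$, translated to contain $0$. Each of its elements has a digit vector $(\bm e_\tau-\bm e_\sigma,d)$ with $|d|<M$, where the $\bm e_\tau$ are unit vectors. A nonzero integer vector with entries smaller than $B$ in absolute value cannot represent $0$ in base $B$. Hence the digit vector of a difference of two elements is the difference of their digit vectors.

Two distinct nonzero vectors $\bm e_\tau-\bm e_\sigma$ differ by a third only if they share $\tau$ or share $\sigma$. So all the nonzero ones that occur share $\tau$, or all share $\sigma$. After a reflection if necessary, and a translation, the elements therefore have the form $B^\tau+i$. The values of $i$ are distinct, and $(\tau,\tau',i'-i)$ is allowed whenever $i<i'$. These $M$ values differ by less than $M$, so we may take them to be $0,\dots,M-1$.

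Cell $0$ has type $o$, so cells $0,\dots,N-2$ are unmarked. By the vertical rule, all cells outside the last column are unmarked. The tiles thus form a valid tiling.
\end{proof}

In the last lemma, absolute values are taken componentwise.

\begin{lemma}\label{l:rec}
There is a rational $r\times r$ matrix $A$, with $r\ge3$ and first two rows equal to those of the identity, for which the following problem is undecidable. Given a vector $x^0$ of nonnegative integers with $x^0_1=x^0_2=1$, decide whether the orbit $x^{k+1}=|Ax^k|$ satisfies $x^k_r\ne0$ for some $k$.
\end{lemma}

\begin{proof}
There is a fixed register machine, with increment and test-and-decrement instructions, whose halting on a given input is undecidable \citep{Min}. Describe a configuration by the vector $w$ of the register contents and the indicators of the current instruction. Put the halting indicator last.

Let an instruction with indicator $g$ test a register with content $b$. It is executed with $b>0$ exactly when $\min(g,b)=(g+b-|g-b|)/2$ equals $1$, and otherwise this minimum is $0$. The next configuration is a linear function of $w$ and these minima. It is therefore $|A_2y|$, where $y=|A_1w|$ lists $w$ and the numbers $|g-b|$. Let $A$ map $(x_1,x_2,y,w)$ to $(x_1,x_2,A_1w,A_2y)$, and start with $y=0$. At even times $w$ runs through the configurations, and at odd times $w=0$.
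\end{proof}

\section{Weighted majorization}

In this section $(A1)$ and $(A2)$ are assumed. We begin with certain claims. No ordering of the parameters is needed here.

\begin{theorem}\label{t:certain}
Let $p_i=q_i=1$ for all $i$, and put $\lambda^*=\max_i\lambda_i$. Then $\bm U\succcurlyeq\bm V$ if and only if \eqref{e:rare} holds for all $z\ge0$ and $c\ge\lambda^*$.
\end{theorem}

\begin{proof}
Either condition implies $\max_i\mu_i\le\lambda^*$. For the first, take the baseline concentrated at $0$; for the second, take $z=0$ and $c=\lambda^*$. Necessity now follows from Lemma \ref{l:rare}.

For sufficiency we may assume, by approximation, that $F(0)>0$. Since $h_i(u)=\alpha_i/u$ and $h_i^*(u)=\beta_i/u$, Lemma \ref{l:log} applies with $c_0=\lambda^*$. For $t<\lambda^*$ we have $F_{n:n}(t)=0$, so smaller retentions are covered as well.
\end{proof}

Both sides of \eqref{e:rare} are piecewise linear in $(z,c)$. It is thus enough to check the $O(n^2)$ vertices and unbounded edges of an arrangement of lines. The next result permits heterogeneous claim probabilities.

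\begin{theorem}\label{t:weighted}
Let $\bm p=\bm q$ be increasing, let $\bm\alpha=\bm\beta$ be decreasing (for instance, constant), and let $\bm\lambda,\bm\mu,\bm\theta,\bm\delta$ be increasing. If
\begin{equation}\label{e:wm}
\sum_{i\ge j}p_i\alpha_i(\lambda_i-\mu_i)\ge0\quad\text{and}\quad\sum_{i\ge j}p_i\alpha_i(\theta_i-\delta_i)\ge0\qquad(j=1,\dots,n),
\end{equation}
then $\bm U\succcurlyeq\bm V$. If $\bm\lambda=\bm\mu$ or $\bm\theta=\bm\delta$, then \eqref{e:wm} is also necessary.
\end{theorem}

\begin{proof}
For $z\ge0$ put $x_i=\lambda_i+\theta_iz$ and $y_i=\mu_i+\delta_iz$. Both are increasing in $i$.

For sufficiency we may assume $p_i<1$, by multiplying all probabilities by a factor which tends to $1$. We have $h_i(u)=p_i\alpha_i\rho_i/u$, where $\rho_i=u^{\alpha_i}/(1-p_i+p_iu^{\alpha_i})$ is increasing in $i$. By convexity,
\begin{equation}\label{e:sub}
(x_i-c)_+-(y_i-c)_+\ge\ind\{y_i>c\}(x_i-y_i).
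\end{equation}
Abel's inequality with $g_i=\rho_i\ind\{y_i>c\}$ shows that the integrand in Lemma \ref{l:log} is nonnegative. The lemma applies with $c_0=0$.

For necessity take $z$ large and $c=x_j$ in Lemma \ref{l:rare}. This gives
\[
\sum_{i\ge j}p_i\alpha_i(x_i-c)\ge\sum_ip_i\alpha_i(y_i-c)_+\ge\sum_{i\ge j}p_i\alpha_i(y_i-c).
\]
Letting $z\to\infty$ yields the second inequality of \eqref{e:wm}. The first is trivial if $\bm\lambda=\bm\mu$, and follows from the display if $\bm\theta=\bm\delta$.
\end{proof}

When probabilities, locations and scales all vary, ordinary weak majorization is sufficient, with no condition on the baseline.

\begin{theorem}\label{t:joint}
Let $\bm\alpha=\bm\beta$, and let $\bm\alpha,\bm p,\bm q,\bm\lambda,\bm\mu,\bm\theta,\bm\delta$ be increasing. If $\bm p\succeq_w\bm q$, $\bm\lambda\succeq_w\bm\mu$ and $\bm\theta\succeq_w\bm\delta$, then $\bm U\succcurlyeq\bm V$.
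\end{theorem}

\begin{proof}
Again assume $p_i,q_i<1$. The numbers $s_i=P(Y_i>t)$ increase in $i$. By convexity and Abel's inequality,
\[
\sum_i\log\frac{1-q_is_i}{1-p_is_i}\ge\sum_i\frac{s_i}{1-q_is_i}(p_i-q_i)\ge0 .
\]
So replacing $\bm q$ by $\bm p$ increases $V_{n:n}$ stochastically, and we may assume $\bm q=\bm p$.

With $I_i(u)=\ind\{\mu_i+\delta_iz(u)>c\}$, inequality \eqref{e:sub} gives
\[
\Lambda(c)\ge\sum_i(\lambda_i-\mu_i)\int_0^1I_ih_i\,du+\sum_i(\theta_i-\delta_i)\int_0^1zI_ih_i\,du .
\]
The functions $I_i$ and $zI_i$ are nonnegative and increase in $u$ and in $i$. The tail masses $\int_u^1h_i=-\log(1-p_i+p_iu^{\alpha_i})$ increase in $i$. Hence both integrals increase in $i$. Abel's inequality and Lemma \ref{l:log} complete the proof.
\end{proof}

\begin{remark}
Theorem 4.5 of \citet{DK} states the usual stochastic order under majorization hypotheses of this kind. It assumes that $xr(x)$ is decreasing, where $r$ is the baseline hazard rate. On the whole half-line this is impossible, since it makes $r$ nonintegrable at $0$.

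Nor can the usual stochastic order replace the stop-loss order in our results. In the setting of Theorem \ref{t:weighted}, suppose that it holds for all baselines. The proof of Lemma \ref{l:rare} then gives $\sum p_i\alpha_i\ind\{x_i>c\}\ge\sum p_i\alpha_i\ind\{y_i>c\}$ for $c\ge\max_i\max(\lambda_i,\mu_i)$. For large $z$ this forces $x_i\ge y_i$ for every $i$.
\end{remark}

\section{Limits to a general criterion}

In this section all shapes and scales equal $1$.

\subsection{Independent claim occurrences}

We first keep the similar ordering of Theorem \ref{t:weighted}, and let the claim probabilities vary in place of the locations. This is the setting of Theorem 4.2 of \citet{DK}.

\begin{theorem}\label{t:prob}
Under $(A1)$ and $(A2)$, deciding whether $\bm U\succcurlyeq\bm V$ is coNEXP-hard. This remains so if $\bm\lambda=\bm\mu$ is an increasing vector of positive integers and both $\bm p$ and $\bm q$ are increasing.
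\end{theorem}

\begin{proof}
Given $D$ and $M$ as in Lemma \ref{l:tile}, we construct in polynomial time portfolios with $\bm U\succcurlyeq\bm V$ if and only if $\omega(D)<M$.

\emph{Step 1: a model polynomial.} Put $L=2\max D+1$. Define $K_j=0$ for $j<0$ and
\[
K_0=L+\tfrac12,\qquad K_j=(L-j)_+-\ind_D(\lceil j/2\rceil)\quad(j\ge1).
\]
Then $K_j\ge0$, and $K_j=0$ for $j\ge L$. Moreover,
\begin{equation}\label{e:K}
2K_0=2L-3+2k(0),\qquad K_j+K_{j-1}+2j\ge2L-3+2k(j/2)\quad(j\ge1),
\end{equation}
with equality for $2\le j\le L$. The second differences $v_j=K_j-2K_{j-1}+K_{j-2}$ are nonzero for only polynomially many $j$, all at most $L+1$. For $0<\xi<1/2$ and $\eta=L-\frac12+\frac1{M-1}$, let
\[
\mathcal P(s)=(1-\xi s_0-\xi s_1)\sum_jv_js_j+\xi\big[2s_1(1-s_1)-\eta(s_0^2-s_1^2)\big].
\]
For a tail sequence $a$ put $T_t=\sum_jK_jm_{t+j}\ge0$. Then $\sum_jv_ja_{t+j}=T_t-T_{t+1}$, and summation by parts gives
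\[
\mathcal P[a]=(1-2\xi a_0)T_0+\xi\Big[\sum_{t,j\ge0}(K_j+K_{j-1})m_tm_{t+j}+2\sum_{t\ge1}a_t(1-a_t)-\eta a_0^2\Big].
\]
Also $\sum_{t\ge1}a_t(1-a_t)\ge\sum_{t\ge1}a_t(a_0-a_t)=\sum_{x<y}(y-x)m_xm_y$. With \eqref{e:K}, this yields
\begin{equation}\label{e:model}
\mathcal P[a]\ge\xi\Big[\sum_{x,y\ge0}m_xm_y\,k\Big(\frac{x-y}2\Big)-\Big(1+\frac1{M-1}\Big)a_0^2\Big].
\end{equation}
If $\omega(D)<M$, Lemma \ref{l:ms} shows that $\mathcal P[a]\ge0$ for all $a$.

Otherwise let $Q$ be a clique of size $M$ with least element $0$. Let the masses be uniform on $\{L+2x:x\in Q\}$, with $a_0=1$. Then $T_0=0$ and equality holds in \eqref{e:model}. For this sequence,
\begin{equation}\label{e:neg}
\mathcal P[a]\le-\xi/M^2\qquad\text{and}\qquad\sum_ta_t\le2L .
\end{equation}

\emph{Step 2: the portfolios.} Let $\tau=(LM)^{-C}$ for a large absolute integer $C$, and take $\xi=\tau^2$. Below, implied constants are bounded by a fixed power of $L$. Put
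\[
v_0'=v_0+\tau^3,\qquad v_1'=v_1+2\xi,\qquad w_0=-\eta,\qquad w_1=\eta-2,
\]
and $v_j'=v_j$, $w_j=0$ for $j\ge2$. Let $\mathcal J=\{0,1\}\cup\{j:v_j\ne0\}$. For $j\in\mathcal J$ define
\[
b_j=3\xi^2\,\#\{i\in\mathcal J:i\ge j\}+\tfrac12\xi\,\ind\{j\le1\},\qquad y_j=\tfrac12\xi^2(\xi w_j-v_j'b_j)=O(\xi^3).
\]
Take $\ell=L+2$. Each portfolio has two policies at each depth $j\in\mathcal J$. Their claim probabilities are
\[
b_j\pm\xi^2\ \text{ in }\bm V,\qquad b_j+\tfrac12\xi^4v_j'\pm(\xi^2+y_j)\ \text{ in }\bm U .
\]
All four numbers are within $\frac32\xi^2$ of $b_j$. So they lie in $(0,1)$ and increase with the location.

By \eqref{e:pgf}, depth $j$ contributes to $G_{n:n}$ and $F_{n:n}$ the factors
\[
g_j=(1-b_js_j)^2-\xi^4s_j^2,\qquad f_j=(1-b_js_j-\tfrac12\xi^4v_j's_j)^2-(\xi^2+y_j)^2s_j^2 .
\]
By the choice of $y_j$,
\[
g_j-f_j=\xi^4\big[v_j's_j(1-2b_js_j)+\xi w_js_j^2+O(\xi^2s_j)\big].
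\]
Since $g_j=1-2b_js_j+O(\xi^2)$, we obtain
\[
1-\frac{f_j}{g_j}=\xi^4\big[v_j's_j+\xi w_js_j^2+O(\xi^2s_j)\big],\qquad\prod_jg_j=1-\xi s_0-\xi s_1+O(\xi^2).
\]
For $1\ge s_0\ge s_1\ge\dots\ge0$ it follows that
\[
\mathcal R=\prod_jg_j-\prod_jf_j=\xi^4\big[\mathcal P+\tau^3s_0+O(\tau^4s_0)\big].
\]
For large $C$ this gives $\xi^4\mathcal P\le\mathcal R\le\xi^4(\mathcal P+2\tau^3s_0)$.

If $\omega(D)<M$, then $\mathcal R[a]\ge0$ for all $a$. Otherwise \eqref{e:neg} gives a sequence with $\mathcal R[a]\le\xi^4(-\tau^2/M^2+4L\tau^3)<0$. Lemma \ref{l:lattice} finishes the proof.
\end{proof}

One may ask whether the ordering assumption in Theorem \ref{t:weighted} is merely technical. The next result shows that a single inversion already destroys tractability.

\begin{theorem}\label{t:inv}
Under $(A1)$ and $(A2)$, deciding whether $\bm U\succcurlyeq\bm V$ is coNEXP-hard even if $\bm p=\bm q=(\ep,\dots,\ep,1)$, the vector $\bm\mu$ is increasing, and $\bm\lambda$ becomes increasing when its last two entries are interchanged.
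\end{theorem}

\begin{proof}
Let $D$ and $M$ be given. Put $\kappa(x)=(x+1)_+$ for $x\le1$, and $\kappa(x)=k(x)$ for $x\ge1$. Then $\kappa\ge0$, $\kappa\ge1$ on $[0,\infty)$, and $\kappa(x)+\kappa(-x)=k(x)$. Moreover,
\[
\kappa(x)=\sum_{i=1}^{r}\big[(x+l_i)_+-(x+l_i')_+\big].
\]
Here one pair $(l_i,l_i')$ is $(1,-1)$. There is one further pair for each integer $d\ge1$ with $k(d+1)\ne k(d)$. It is $(-d,-d-1)$ if $k(d+1)>k(d)$, and $(-d-1,-d)$ otherwise. The number $r$ is polynomial in the input length. Put $n=r+1$ and
\[
\ell=\max D+2,\qquad\gamma=\frac1{4M^2},\qquad\ep=\frac{\gamma}{4r^3},\qquad h=\ep\Big(\frac12+\frac1{2M}+\gamma\Big)\le\ep .
\]
For $i\le r$ let $\lambda_i=\ell+l_i$ and $\mu_i=\ell+l_i'$. Let $\lambda_n=\ell-h$ and $\mu_n=\ell$. The first $r$ policies have the same claim probability, so each portfolio can be reindexed to have the stated form.

Let $\bm U'$ be $\bm U$ with $\lambda_n$ changed to $\ell$. Realize all three portfolios with the same indicators and the same baseline variables $Z_i$. Fix $c$, and put $c'=c-\ell$ and $s=\bar F(c')$. Conditioning on which of the first $r$ policies claim gives
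\[
E(U'_{n:n}-c)_+-E(V_{n:n}-c)_+=\ep(1-\ep)^{r-1}E\kappa\big(Z_1-\max(c',Z_n)\big)+R .
\]
The term $R$ comes from the event that at least two of them claim, which has probability at most $r^2\ep^2/2$. The difference of the two payments always lies in $[-1,2]$. Since all $l_i'$ are negative, it can be negative only if some $Z_i$ with $i\le r$ exceeds $c'$. Hence
\[
-r^3\ep^2s\le R\le r^2\ep^2 .
\]
Further, $E(U'_{n:n}-c)_+-E(U_{n:n}-c)_+\le hs$. For $c=0$ this difference is at least $h(1-r\ep)$.

Suppose that $\omega(D)<M$. Apply Lemma \ref{l:ms} to the baseline conditioned to exceed $c'$. This gives
\[
E\kappa\big(Z_1-\max(c',Z_n)\big)\ge s(1-s)+\frac{s^2}2\Big(1+\frac1{M-1}\Big)\ge\frac s2\Big(1+\frac1{M-1}\Big)\ge s\Big(\frac h\ep+\gamma\Big).
\]
Since $h/\ep+\gamma\le1$, we get $\Delta_F(c)\ge\ep s(\gamma-r\ep-r^3\ep)\ge0$.

Otherwise let $F$ be uniform on a clique of size $M$ with least element $0$. Then $E\kappa(Z_1-Z_n)=h/\ep-\gamma$, and
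\begin{equation}\label{e:gap}
\Delta_F(0)\le\ep(-\gamma+r^2\ep+r\ep)\le-\ep\gamma/2<0 .
\end{equation}
Thus $\bm U\succcurlyeq\bm V$ exactly when $\omega(D)<M$, and Lemma \ref{l:tile} applies.
\end{proof}

\begin{corollary}\label{c:np}
For the portfolios of Theorem \ref{t:prob}, or of Theorem \ref{t:inv}, dominance is in neither NP nor coNP. In particular, take any sufficient condition which can be checked in polynomial time, possibly from a certificate of polynomial length such as a short chain of $T$-transforms. It fails for infinitely many dominating pairs.
\end{corollary}

\begin{proof}
Membership in coNP would give $\mathrm{NEXP}\subseteq\mathrm{NP}$. Membership in NP would give $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$. Both contradict the nondeterministic time hierarchy theorem \citep{Cook}.
\end{proof}

\begin{remark}
The class coNEXP is exactly the right one when a tolerance $\gamma_0>0$ is part of the input. For $\bm p=\bm q$, consider distinguishing dominance from the existence of $F$ and $c$ with $\Delta_F(c)\le-\gamma_0$. This is coNEXP-hard by \eqref{e:gap}.

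Conversely, let $\ell$ bound all locations. Then $\Delta_F(c)$ is the expectation of a function of $Z_1,\dots,Z_n$ which is bounded by $\ell$. Averaging over samples from $F$ shows that some empirical distribution on $\lceil2n^2\ell/\gamma_0\rceil$ points gives a value at most $-\gamma_0/2$. Among these points, $0$ and $c$, every gap longer than $\ell$ can be shortened to $\ell$ without changing the value. Rounding down to multiples of $\gamma_0/8$ leaves it negative. This is a refutation which can be checked in exponential time.
\end{remark}

\subsection{Dependent claim occurrences}

We now drop $(A2)$ for the first portfolio. By \eqref{e:pgf}, dependence allows a polynomial to be realized exactly, with no error term. This has a much stronger consequence.

\begin{theorem}\label{t:undec}
There are an integer $n$ and positive integers $\lambda_1,\dots,\lambda_n$ with the following property. Let $(A1)$ hold, let $\bm\mu=\bm\lambda$, and let $J_1^*,\dots,J_n^*$ be independent with mean $1/2$. No algorithm decides, given a rational joint distribution of $(J_1,\dots,J_n)$, whether $\bm U\succcurlyeq\bm V$.

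This remains so if the $J_i$ are required to be three-wise independent with mean $1/2$, and their joint distribution is within any fixed positive distance of that of the $J_i^*$.
\end{theorem}

\begin{proof}
Let $A$, $r$ and $x^0$ be as in Lemma \ref{l:rec}. Say that $x^0$ \emph{halts} if $x_r^k\ne0$ for some $k$.

\emph{Step 1: a scalar recurrence.} Put $N=2r-1$, $b_1=0$, and $b_i=2i-3$ for $2\le i\le r$. Call the integers $(k+1)N+b_i$, $k\ge0$, \emph{slots}. Two consecutive integers $t,t+1$ are both slots only if $t$ is a positive multiple of $N$. For a sequence $m$ and $t\ge2N$, define
\[
f_t(m)=\rho\sum_{i,j=1}^rA_{ij}\,m_{t-N-b_i}\,m_{t-N-b_i+1}\,m_{t-N-b_i+b_j}.
\]
This is a fixed cubic form in $m_{t-2N},\dots,m_{t-1}$. Choose the rational $\rho>0$ so that its partial derivatives are at most $1/(4N)$ in absolute value on the unit cube.

Let $\zeta_{N+b_i}=x_i^0/\sum_jx_j^0$, and let $\zeta_t=0$ for the other $t<2N$. For $\sigma\in[0,1]$, define $m^\sigma$ by
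\[
m_t^\sigma=\sigma\zeta_t\quad(0\le t<2N),\qquad m_t^\sigma=|f_t(m^\sigma)|\quad(t\ge2N).
\]
For $t\ge2N$ we have $m_t^\sigma\le\frac1{4N}\sum_{j=1}^{2N}m^\sigma_{t-j}$. So $m^\sigma$ has entries in $[0,1]$, decays geometrically, and has sum at most $2\sigma$.

By induction, $m^\sigma$ vanishes off the slots, and
\[
m^\sigma_{(k+1)N+b_i}=\sigma_kx_i^k,\qquad\sigma_0=\sigma\Big/\sum_jx_j^0,\qquad\sigma_{k+1}=\rho\sigma_k^3 .
\]
Indeed, the terms with index $i$ in $f_t(m^\sigma)$ vanish unless $t-N-b_i=(k+1)N$ for some $k\ge0$. This happens for at most one $i$, and then these terms sum to $\rho\sigma_k^3(Ax^k)_i$.

Put $g_t(m)=m_tm_{t+1}m_{t+b_r}$. If $x^0$ does not halt, then $g_t(m^\sigma)=0$ for all $t$ and $\sigma$. If it halts and $\sigma>0$, then $g_t(m^\sigma)>0$ for some $t$.

\emph{Step 2: an inequality equivalent to not halting.} Let $m$ be the masses of a tail sequence, and put $\sigma=\sum_{t<2N}m_t\le1$. Define
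\[
\Phi(m)=6^4\sum_{t<2N}(m_t-\sigma\zeta_t)^4+6^4\sum_{t\ge2N}\big(m_t^2-f_t(m)^2\big)^2-\sum_{t\ge0}g_t(m)^4 .
\]
If $x^0$ halts, take $m=m^{1/2}$, which is the mass sequence of a tail sequence. The first two sums vanish, so $\Phi(m)<0$.

Suppose that $x^0$ does not halt, and let $m$ be arbitrary. Put $d_t=|m_t-m_t^\sigma|$, with $d_t=0$ for $t<0$. Put $e_t=d_t$ for $t<2N$, and $e_t=\big|m_t-|f_t(m)|\big|$ for $t\ge2N$. Then
\[
d_t\le e_t+\frac1{4N}\sum_{j=1}^{2N}d_{t-j}.
\]
As $d$ is summable, Minkowski's inequality gives $\|d\|_4\le2\|e\|_4$. Since $g_t(m^\sigma)=0$ and all entries lie in $[0,1]$, we have $g_t(m)\le d_t+d_{t+1}+d_{t+b_r}$. Thus $\|g(m)\|_4\le6\|e\|_4$. Finally, $m_t\ge0$ implies $e_t^4\le(m_t^2-f_t(m)^2)^2$ for $t\ge2N$. Hence $\Phi(m)\ge0$.

\emph{Step 3: the portfolios.} The first term of $\Phi$ is a quartic form $W(m_0,\dots,m_{2N-1})$. Substitute $m_j=s_j-s_{j+1}$ in
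\[
\mathcal P=W(m_0,\dots,m_{2N-1})-W(m_1,\dots,m_{2N})+6^4\big(m_{2N}^2-f_{2N}(m)^2\big)^2-g_0(m)^4 .
\]
This is a rational polynomial in $s_0,\dots,s_{2N+1}$, whose monomials have degrees between $4$ and $12$. By telescoping, $\mathcal P[a]=\Phi(m)$.

Place twelve policies at each of the depths $0,\dots,2N+1$, with $\ell=2N+2$. So $n=12(2N+2)$ and the locations do not depend on $x^0$. Give policy $i$ its own variable $u_i$. In each monomial of $\mathcal P$, replace $s_j^k$ by the product of the first $k$ variables at depth $j$. The result is affine in each $u_i$, so it can be written as
\[
\sum_{\bm y\in\{0,1\}^n}c_{\bm y}\prod_{i=1}^n(1-y_iu_i)
\]
with computable rational coefficients. It has no monomial of degree below $4$. Therefore $\sum_{\bm y}c_{\bm y}\prod_{i\in S}y_i=0$ whenever $|S|\le3$.

For a sufficiently small rational $\ep>0$, the formula
\[
P\big((J_1,\dots,J_n)=\bm y\big)=2^{-n}-\ep c_{\bm y}
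\]
thus defines three-wise independent indicators with mean $1/2$. Their distribution is as close to the uniform one as we wish. By \eqref{e:pgf}, $\mathcal R=\ep\mathcal P$. Step 2 and Lemma \ref{l:lattice} show that $\bm U\succcurlyeq\bm V$ if and only if $x^0$ does not halt. Lemma \ref{l:rec} completes the proof.
\end{proof}

\begin{corollary}
In the setting of Theorem \ref{t:undec}, no list of sufficient conditions whose instances can be enumerated by an algorithm covers all dominating pairs.
\end{corollary}

\begin{proof}
By approximation, a failure of dominance is witnessed by a rational retention and a baseline with finitely many rational atoms and masses. So the non-dominating pairs can be enumerated. If the dominating pairs could be enumerated too, dominance would be decidable.
\end{proof}

\section{Applications}

Throughout this section $(A1)$ and $(A2)$ hold and all shapes equal $1$.

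\subsection{The location model}

Let all scales equal $1$. The first example illustrates the exact criterion.

\begin{example}
Take $\bm p=\bm q=(0.2,0.8)$, $\bm\lambda=(1,4)$ and $\bm\mu=(3,x)$ with $x\ge3$. By Theorem \ref{t:weighted}, $\bm U\succcurlyeq\bm V$ if and only if $x\le3.5$. Weak majorization detects none of these cases, because $\lambda_1+\lambda_2<\mu_1+\mu_2$.
\end{example}

The necessary conditions of Section 3 came from baselines with at most two atoms. In general, no bounded number of atoms is enough, even for four policies.

\begin{counterexample}
Fix $M\ge2$, and apply the proof of Theorem \ref{t:inv} to $D=\{d:2\le|d|\le2M-2\}$. We obtain $\bm p=\bm q=(\ep,\ep,\ep,1)$ and
\[
\bm\lambda=(2,\ 2M-2,\ 2M+1,\ 2M-h),\qquad\bm\mu=(1,\ 2M-1,\ 2M-1,\ 2M),
\]
where $\ep=1/(432M^2)$ and $h=\ep(\frac12+\frac1{2M}+\frac1{4M^2})$. Using the second assertion of Lemma \ref{l:ms}, that proof gives $U_{4:4}\ge_{icx}V_{4:4}$ for every baseline with at most $M-1$ values. Yet $EU_{4:4}<EV_{4:4}$ when the baseline is uniform on $\{0,2,\dots,2M-2\}$.
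\end{counterexample}

\subsection{The scale model}

Let all locations equal $0$, as in \citet{BPB}. For $\bm p=\bm q$ and increasing $\bm p,\bm\theta,\bm\delta$, Theorem \ref{t:weighted} shows that dominance is equivalent to $\sum_{i\ge j}p_i(\theta_i-\delta_i)\ge0$ for all $j$. Here too, one inversion changes the situation completely.

\begin{corollary}
In the scale model, dominance is coNEXP-hard even if $\bm p=\bm q=(\ep,\dots,\ep,1)$, the vector $\bm\delta$ is increasing, and $\bm\theta$ becomes increasing when its last two entries are interchanged.
\end{corollary}

\begin{proof}
Take the location portfolios from the proof of Theorem \ref{t:inv}. With $\eta=\ep\gamma/(7(\ell+1)^2)$, put
\[
\theta_i=1+\eta\lambda_i+\eta^2\lambda_i^2\ge e^{\eta\lambda_i},\qquad\delta_i=1+\eta\mu_i\le e^{\eta\mu_i}.
\]
Suppose that dominance holds for the location portfolios. By approximation and rescaling, it suffices to treat baseline variables of the form $e^{\eta Z}$ with $Z\ge0$. The largest claims in the scale model are then at least $e^{\eta U_{n:n}}$ and at most $e^{\eta V_{n:n}}$, respectively, where $U_{n:n},V_{n:n}$ refer to the location model with baseline variable $Z$. The exponential is increasing and convex, so dominance follows.

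Otherwise use the baseline variable $1+\eta Z$, where $Z\le\ell$ is the variable in \eqref{e:gap}. The difference of the expected largest claims is at most $-\eta\ep\gamma/2+3\eta^2(\ell+1)^2<0$.
\end{proof}

\section{Concluding remarks}

We have studied when one portfolio has a riskier largest claim than another, in the stop-loss order, whatever the common baseline may be. Weighted majorization gives the exact answer for certain claims, and for suitably ordered portfolios which differ only in locations or only in scales. Varying the claim probabilities, or placing one policy out of order, makes the problem provably intractable. Dependence among the occurrences makes it undecidable. For this order, the reliance on sufficient conditions and on special structure is therefore unavoidable.

These are worst-case results. The hard independent portfolios have very small claim probabilities and widely spread locations, and the quantifier over all baselines is essential to the proofs. We do not know whether exact dominance is decidable for independent portfolios, or whether the hardness persists when the baseline is required to have a monotone hazard rate.

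\end{document}
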